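# Low-Rank, Dense, or Exponential: The Communication Cost of Learning a Compact Model in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank compression in federated learning aims at two savings at once: little communication during training, and a compact model afterwards. We determine when the two are compatible for smooth, strongly convex local losses on $n\times n$ matrices with condition number $\kappa$. The server must output a rank-$s$ model that is as good as the best rank-$r$ model, up to a small fixed error. For a fixed system and large $n/r$, the worst-case number of bits has exactly three phases. It is $\tilde\Theta(rn)$ if $s\ge\kappa r$, it is $\tilde\Theta(n^2)$ if $\kappa^\star r\le s<\kappa r$, and it is $2^{\Theta(rn)}$ if $s<\kappa^\star r$. We give $\kappa^\star$ in closed form. It depends only on $\kappa$ and on the share of the data held by the largest client. The lower bounds are unconditional and cover all randomized interactive protocols. Local computation is not charged, and our protocol for the middle phase relies on this.

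## I. Introduction

In federated learning (FL), clients train a common model by exchanging messages with a server [1]. Qiao, Yu, Zhang and Letaief [2] proposed FedDLR, which truncates the singular value decomposition (SVD) of the weights on both the uplink and the downlink. One operation thus shortens the messages and produces a small model for inference. Their analysis bounds gradient norms up to a compression error, but does not compare the output with the best low-rank model. This leaves a basic question open: how many bits does it take to obtain a model that is both compact and accurate?

Earlier work treats the two goals mostly separately. Low-rank messages are effective in practice [3], although local SVD projections can stall on heterogeneous data [4]. In centralized optimization, the best rank-$r$ loss can be matched with rank $O(\kappa^2r)$ by hard thresholding [5], and with rank $O(r(\kappa+\log\frac1\epsilon))$ by adaptive regularization [6]. Any rank above $(2\kappa-1)r$ suffices with optimal thresholding [7], even under restricted curvature assumptions. The corresponding barrier for polynomial-time sparse regression is studied in [8]. Computational barriers, however, do not imply communication bounds.

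The communication lower bounds in [9], [10] concern unstructured solutions, and those in [11] concern prescribed classes of compressors. The closest sharp result we know is for distributed principal component analysis, which is the case $\kappa=1$. There, output rank $r$ is attainable with $O(rn)$ words per client, plus dimension-free terms [12].

In this paper, we show that the picture changes for every $\kappa>1$. As the permitted output rank decreases, the cost jumps twice, and we locate both jumps exactly. The following statements are worst-case, for smooth strongly convex local losses, small fixed error and large $n/r$.

- Below rank $\kappa r$, every protocol sends $\Omega(n^2)$ bits. Compression then saves no order of magnitude over sending a dense model, although the output has only $O(sn)$ parameters.
- Dense messages do buy a smaller model. They reach rank $\kappa^\star r$, where $\kappa^\star$ lies between $\bar\kappa=\omega+(1-\omega)\kappa$ and $\lceil\bar\kappa\rceil$, and $\omega$ is the largest share of the data.
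- Below rank $\kappa^\star r$, every protocol sends exponentially many bits.

We also obtain both thresholds when only a prescribed fraction of the best rank-$r$ loss reduction is required.

Section II gives the model and the algorithm, and Section III states the results. Section IV evaluates the thresholds, and Section V concludes. The proofs are in the Appendix.

## II. System Model and Algorithm

### A. Federated Learning System

There are $K\ge2$ clients. Client $k$ holds a share $p_k>0$ of the data and a loss $f^k:\mathbb R^{n\times n}\to\mathbb R$, shifted so that $f^k(0)=0$. Each loss has curvature between $1$ and $\kappa$, as specified in Section III. The global loss is
$$f=\sum_{k=1}^Kp_kf^k,\qquad \sum_kp_k=1,\qquad \omega=p_1=\max_kp_k<1 .$$
We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

Let $1\le r\le s\le n$ with $2r\le n$, and let $f_r^\star=\min\{f(Z):\operatorname{Rank}(Z)\le r\}\le0$. Given $\gamma,\epsilon\in(0,1]$, the server must output $W$ with
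$$\operatorname{Rank}(W)\le s,\qquad f(W)\le\gamma f_r^\star+\epsilon r. \tag{1}$$
The main case is $\gamma=1$. A smaller $\gamma$ asks for a fraction of the best rank-$r$ loss reduction.

A protocol exchanges self-delimiting bit strings between the server and the clients. It may use public randomness, any number of rounds and unlimited local computation. The parameters above are public, and the server holds no data. Let $\mathsf C$ be the least worst-case total number of bits with which a protocol achieves (1) with probability at least $2/3$, on all losses satisfying Assumptions 1 and 2 below.

Write $s/r=J+\phi$ with $J$ an integer and $0\le\phi<1$. For $w\in\{0,\omega\}$ define
$$\Gamma_w=\frac{J}{\kappa-\lambda}+\frac{\phi}{\kappa-\lambda\phi},\qquad \lambda=w(\kappa-1). \tag{2}$$
Then $\Gamma_0=s/(\kappa r)<\Gamma_\omega$. Both quantities are continuous and increasing in $s/r$. They will be the two thresholds for $\gamma$.

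### B. Proposed Method

The method has a low-rank mode, $w=0$, and a dense mode, $w=\omega$. Suppose $\gamma\le\Gamma_w$, put $h=f-wf^1$, and set
$$\zeta=\min\Big\{\frac12,\ 1-\frac\gamma{\Gamma_w}+\frac\epsilon{50}\Big\},\qquad \eta=\frac\zeta{2\kappa},\qquad T=\Big\lceil\frac1\eta\ln\frac2\epsilon\Big\rceil. \tag{3}$$

All parties maintain a probability distribution $\pi_t$ on matrices of rank at most $r$, with mean $X_t$. In round $t$ they consider
$$F_t(Z)=wf^1(Z)+h(X_t)+\langle\nabla h(X_t),Z-X_t\rangle+\frac{1-w}2\|Z-X_t\|^2 .$$
Strong convexity gives $F_t\le f$. Hence there is a matrix $Z_t$ of rank at most $r$ with
$$F_t(Z_t)-\frac\zeta4\|Z_t-X_t\|^2\le f_r^\star+\frac{\epsilon r}4. \tag{4}$$
In the low-rank mode, $Z_t$ comes from a distributed truncated SVD. In the dense mode, client 1 receives $\nabla h(X_t)$ and minimizes $F_t$ over matrices of rank at most $r$.

The final distribution is converted into one compact model as follows. Draw $S_1,\dots,S_{J+1}$ independently from $\pi_T$, and let $P_j,Q_j$ project onto the column and row spaces of $S_j$. Let $R$ be whichever of $(I-P_1)S_{J+1}$ and $S_{J+1}(I-Q_1)$ has the smaller norm. Split $R$ into $r$ singular components, some possibly zero. Keep a uniformly random set of $\phi r$ of them and divide by $\phi$, obtaining $\tilde R$. The output is
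$$W=a\sum_{j=1}^JS_j+b\,(S_{J+1}-R+\tilde R),\qquad a=\frac{\gamma}{\Gamma_w(\kappa-\lambda)},\quad b=\frac{\gamma\phi}{\Gamma_w(\kappa-\lambda\phi)}. \tag{5}$$
If $\phi=0$, the last term is omitted.

> **Algorithm 1: Federated learning with low-rank mixtures**
>
> 1. Initialize $\pi_0$ as the point mass at $0$.
> 2. **For** $t=0,\dots,T-1$:
>    - **Clients execute:** compute $\nabla f^k(X_t)$ and, with the server, find $Z_t$ satisfying (4) as in Appendix B.
>    - **Server executes:** broadcast the factors of $Z_t$.
>    - All parties set $\pi_{t+1}=(1-\eta)\pi_t+\eta\,\delta_{Z_t}$.
> 3. Output $W$ according to (5).

*Remark 1:* The low-rank mode combines known ideas: rank-$r$ Frank–Wolfe steps [13], distributed power iteration [3], [14], a relaxation related to the spectral $k$-support norm [15], and Maurey-type sampling [16]. The dense mode adds the observation that one client's loss need not be linearized. Sampling is then controlled on that loss by convexity instead of smoothness. The treatment of $R$ gives the exact threshold when $s/r$ is not an integer.

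## III. Theoretical Analysis

### A. Convergence Analysis

Two assumptions are in force throughout.

**Assumption 1 (Curvature).** Each $f^k$ is $1$-strongly convex and has a $\kappa$-Lipschitz gradient, where $\kappa>1$.

**Assumption 2 (Scale).** Each client has $\|\nabla f^k(0)\|_{\rm op}\le1$.

Any $\mu$-strongly convex, $L$-smooth losses can be rescaled to this form, with $\kappa=L/\mu$. The assumptions give $-r/2\le f_r^\star\le0$, so $r$ is the natural unit of error in (1).

**Theorem 1.** *Let $w\in\{0,\omega\}$ and $\gamma\le\Gamma_w$. If every $Z_t$ has rank at most $r$ and satisfies (4), then the output (5) has rank at most $s$, and*
$$\mathbb Ef(W)\le\gamma f_r^\star+\tfrac34\epsilon r .$$

*Proof:* See Appendix A.

### B. Communication Overhead

Let $\Lambda=\ln(2K\kappa n/\epsilon)$. In parts (a) and (b) below, $\zeta$ is given by (3) with $w=0$ and $w=\omega$, respectively.

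**Theorem 2.**

*(a) If $\gamma\le\Gamma_0$, then $\mathsf C=O(K\kappa\,rn\,\zeta^{-3}\Lambda^4)$.*

*(b) If $\gamma\le\Gamma_\omega$, then $\mathsf C=O(K\kappa\,n^2\,\zeta^{-1}\Lambda^2)$.*

*(c) In all cases, $\mathsf C\le K(2\kappa/\epsilon)^{O(rn)}$.*

*Proof:* See Appendix B.

When $\gamma/\Gamma_w$ is bounded away from $1$, the bounds in (a) and (b) are polylogarithmic in $1/\epsilon$. The next two theorems show that neither condition on $\gamma$ can be relaxed.

**Theorem 3.** *Let $\gamma\ge\Gamma_\omega+\delta$ with $\delta>0$, and put $\rho=\delta^2(1-\omega)/(8\kappa)$. If $n\ge3r/\rho$ and $\epsilon\le\delta/16$, then*
$$\mathsf C\ \ge\ \Omega\big(K^{-1}e^{\rho rn/8}\big)-O\big(K\log(Kn/\delta)\big).$$

*Proof:* See Appendix C.

**Theorem 4.** *For $\delta,\omega\in(0,1)$ there is $c=c(\delta,\omega)>0$ such that the following hold whenever $r\le cn$ and $\epsilon\le c$.*

*(a) If $\gamma\ge\Gamma_0+\delta$, then $\mathsf C\ge c\,n^2$.*

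*(b) If $\gamma\ge2\delta$, then $\mathsf C\ge c\,n\min\{\kappa r,n\}$ for every $s$, including $s=n$.*

*Proof:* See Appendix D.

Part (b) shows that the factor $\kappa$ in Theorem 2(a) is necessary when $\kappa r\le n$. In particular, acceleration cannot reduce it to $\sqrt\kappa$. Theorems 2–4 together give the main result.

**Corollary 1 (Three phases).** *Fix $K$, the shares $p_k$, $\kappa$, $\gamma$ and the ratio $s/r$. There is $c>0$ such that, for each fixed $\epsilon\le c$ and uniformly over $r\le cn$,*
$$\mathsf C=\begin{cases}\tilde\Theta(rn),&\gamma\le\Gamma_0,\\[2pt] \tilde\Theta(n^2),&\Gamma_0<\gamma\le\Gamma_\omega,\\[2pt] 2^{\Theta(rn)},&\Gamma_\omega<\gamma,\end{cases}$$
*where $\tilde\Theta$ hides powers of $\log n$. For $\gamma=1$, the three cases are $s\ge\kappa r$, $\ \kappa^\star r\le s<\kappa r$, and $s<\kappa^\star r$, with*
$$\kappa^\star=\lfloor\bar\kappa\rfloor+\frac{\kappa\{\bar\kappa\}}{\bar\kappa+(\kappa-\bar\kappa)\{\bar\kappa\}},\qquad \bar\kappa=\omega+(1-\omega)\kappa. \tag{6}$$

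Here $\{\cdot\}$ is the fractional part, and (6) is the value of $s/r$ that solves $\Gamma_\omega=1$.

*Remark 2:* The proofs of Theorems 3 and 4 count only uplink bits. They apply to finite-precision FedDLR with any energy threshold and any number of local steps, and equally to schemes with error feedback or sketching. In particular, $\Gamma_\omega<1$ when $s=r$. Matching the best rank-$r$ model at rank $r$ therefore costs exponentially many bits for every $\kappa>1$, in contrast with $\kappa=1$ [12].

*Remark 3:* The hard losses are squared distances to polytopes generated by exponentially many points, plus quadratic terms. We do not claim the same lower bounds for least squares. In the dense mode, client 1 solves a rank-constrained problem, so Theorem 2(b) is not a bound on running time.

## IV. Numerical Examples

Table I evaluates (6) for $\gamma=1$. Its entries are exact values, not simulation results.

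**Table I. Ranges of $s/r$ in the three phases**

| $\kappa$ | Largest share $\omega$ | $2^{\Theta(rn)}$ bits | $\tilde\Theta(n^2)$ bits | $\tilde\Theta(rn)$ bits |
|---|---|---|---|---|
| 2 | 1/2 | $[1,11/7)$ | $[11/7,2)$ | $\ge2$ |
| 9 | 1/2 | $[1,5)$ | $[5,9)$ | $\ge9$ |
| 101 | 1/10 | $[1,91)$ | $[91,101)$ | $\ge101$ |
| 101 | 9/10 | $[1,11)$ | $[11,101)$ | $\ge101$ |

With many balanced clients the dense phase is narrow. Low-rank messages then deliver almost the smallest rank that any subexponential protocol can guarantee. With one dominant client, dense messages can reduce the guaranteed rank by a large factor.

## V. Conclusion

For smooth, strongly convex local losses, we determined the output ranks at which the worst-case communication cost of FL changes from low-rank to dense and from dense to exponential. The first threshold depends only on the condition number, and the second also on the largest share of the data. The thresholds for quadratic losses remain open, as does the optimal dependence of the cost on $K$ and, in the dense phase, on $\kappa$.

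## Appendix

### A. Proof of Theorem 1

The function $h$ is $(1-w)$-strongly convex and $(1-w)\kappa$-smooth. For $S\sim\pi_t$, put
$$V_t=\mathbb E\|S-X_t\|^2,\qquad \Phi_t=w\,\mathbb Ef^1(S)+h(X_t)+\frac{1-w-\zeta}2V_t .$$

**Descent.** Let $d_t=\|Z_t-X_t\|^2$. Then $X_{t+1}=X_t+\eta(Z_t-X_t)$ and $V_{t+1}=(1-\eta)V_t+\eta(1-\eta)d_t$. By smoothness of $h$,
$$\Phi_{t+1}\le(1-\eta)\Phi_t+\eta F_t(Z_t)-\frac{\eta\zeta}2d_t+\frac{\eta^2}2\big[(1-w)(\kappa-1)+\zeta\big]d_t .$$
The bracket is at most $\kappa$, and $\eta\kappa=\zeta/2$. Thus (4) gives
$$\Phi_{t+1}\le(1-\eta)\Phi_t+\eta(f_r^\star+\epsilon r/4).$$
Since $\Phi_0=0$ and $-r/2\le f_r^\star\le0$,
$$\Phi_t\le r\ \text{ for all }t,\qquad \Phi_T\le f_r^\star+\epsilon r/2. \tag{7}$$

Strong convexity, Assumption 2 and $\|X_t\|_*\le\sqrt r\,\mathbb E\|S\|$ yield
$$\Phi_t\ge f(X_t)+\frac{1-\zeta}2V_t\ge\frac14\mathbb E\|S\|^2-\sqrt{r\,\mathbb E\|S\|^2}.$$
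Together with (7), this gives
$$\|X_t\|^2+V_t=\mathbb E\|S\|^2\le25r. \tag{8}$$

**Rank of the output.** Either the column space or the row space of $S_{J+1}-R$ is contained in that of $S_1$. Hence $aS_1+b(S_{J+1}-R)$ has rank at most $r$, and $\operatorname{Rank}(W)\le Jr+\phi r=s$.

**Size of $R$.** Write $X=X_T$ and $V=V_T$. We have $\langle S_1,S_2\rangle=\langle S_1Q_2,P_1S_2\rangle$. By independence and exchangeability,
$$\|X\|^2=\mathbb E\langle S_1,S_2\rangle\le\tfrac12\mathbb E\big[\|P_1S_2\|^2+\|S_2Q_1\|^2\big].$$
The minimum of two numbers is at most their average, so
$$\mathbb E\|R\|^2\le\tfrac12\mathbb E\big[\|(I-P_1)S_2\|^2+\|S_2(I-Q_1)\|^2\big]\le\mathbb E\|S\|^2-\|X\|^2=V. \tag{9}$$

**Loss of the output.** Let $Y=a\sum_{j\le J}S_j+bS_{J+1}$. Since $Ja+b=\gamma$, its mean is $\gamma X$. Its variance is $v=(Ja^2+b^2)V$.

The function $f^1-\frac12\|\cdot\|^2$ is convex and vanishes at $0$. Since $\gamma\le1$, Jensen's inequality gives
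$$\mathbb Ef^1(Y)\le\gamma\,\mathbb Ef^1(S)-\frac\gamma2(V+\|X\|^2)+\frac12(v+\gamma^2\|X\|^2)\le\gamma\,\mathbb Ef^1(S)-\frac{\gamma V}2+\frac v2 .$$
Smoothness and convexity of $h$ give $\mathbb Eh(Y)\le\gamma h(X)+(1-w)\kappa v/2$.

Conditionally on the samples, $W$ has mean $Y$ and variance $b^2(1/\phi-1)\|R\|^2$. Terms containing $b$ are read as zero if $\phi=0$. By (9),
$$\mathbb Ef(W)\le\mathbb Ef(Y)+\frac\kappa2b^2\Big(\frac1\phi-1\Big)V.$$
We add these bounds and use $w+(1-w)\kappa=\kappa-\lambda$:
$$\mathbb Ef(W)\le\gamma\Big[w\,\mathbb Ef^1(S)+h(X)-\frac{wV}2\Big]+\frac V2\Big[Ja^2(\kappa-\lambda)+b^2\,\frac{\kappa-\lambda\phi}\phi\Big].$$
By (5), the last bracket equals $\gamma^2/\Gamma_w$. Therefore
$$\mathbb Ef(W)\le\gamma\Big[\Phi_T+\frac V2\Big(\frac\gamma{\Gamma_w}-1+\zeta\Big)\Big]\le\gamma\Big[\Phi_T+\frac{\epsilon r}4\Big],$$
where we used (3) and (8). Now apply (7). ∎

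### B. Proof of Theorem 2

**Precision.** Call an error negligible if it can be made at most $e^{-C\Lambda}$, for any fixed $C$, by enlarging the constants in the cost.

By (8), $X_t$ and all $\nabla f^k(X_t)$ have norm $e^{O(\Lambda)}$. Both $F_t$ and the function on the left of (4) are $\frac12$-strongly convex and $\kappa$-smooth, with gradient of norm $e^{O(\Lambda)}$ at $0$. Their minimizers over any closed set containing $0$ thus have norm $e^{O(\Lambda)}$. Consequently, rounding the gradients or the SVD factors of $Z_t$ to $O(\Lambda)$ bits per entry changes (4) negligibly. Rounding the factors keeps the rank at most $r$, and lets all parties know $\pi_t$ exactly.

**Removing the expectation.** The random choice in (5) has at most $(T+1)^{J+1}2^r$ outcomes, and every party can list them. Split the list into halves. Each client uploads the conditional mean of $f^k(W)$ on each half, with negligible error, and the server keeps the half with the smaller weighted sum. After $O(n\Lambda)$ repetitions one outcome remains, and it satisfies (1) by Theorem 1. This costs $O(Kn\Lambda^2)$ bits.

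For (a) and (b), it remains to implement (4) in each of the $T=O(\kappa\Lambda/\zeta)$ rounds.

**Part (a).** Here $F_t(Z)=\frac12\|Z-B\|^2+\text{const}$, with $B=\sum_kp_k(X_t-\nabla f^k(X_t))$. Each client rounds its summand to a common dyadic grid, and $B$ now denotes the rounded sum.

We use subspace iteration [17]. Draw a fresh Gaussian $\Omega\in\mathbb R^{n\times2r}$ and round it. Set $\xi=\zeta/24$, and let $d$ be a sufficiently large integer of order $\Lambda/\xi$. Compute $H=(BB^T)^d\Omega$ and $B^TH$ in exact arithmetic. Each multiplication by $B$ or $B^T$ takes one broadcast and one upload of an $n\times2r$ matrix, whose entries have $O(d\Lambda)$ bits. The cost per round is $O(Kd^2\Lambda rn)$, which gives the stated total. The server now knows $PB$, where $P$ projects onto the range of $H$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $BB^T$, with eigenvectors $u_i$. Put $\theta_i=\sigma_i(PB)^2$ and $\bar\alpha=\alpha_{2r+1}$, where $\alpha_{n+1}=0$. We claim that for $i\le2r$, up to negligible errors,
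$$\theta_i\ge(1-\xi)\alpha_i,\qquad\text{and}\qquad\theta_i\ge\alpha_i\ \text{ if }\ \bar\alpha\le(1-\xi)\alpha_i. \tag{10}$$

A $p\times p$ standard Gaussian matrix has least singular value below $x/\sqrt p$ with probability $O(x)$ [18]. So, with probability at least $1-1/(3T)$, the range of $\Omega$ is the graph of a linear map $G$ from $\operatorname{span}(u_1,\dots,u_{2r})$ to its orthogonal complement, with $\|G\|_{\rm op}\le e^{O(\Lambda)}$.

Assume $\alpha_i>0$, since otherwise (10) is trivial. The vectors
$$z=(BB^T)^d(y+Gy),\qquad y\in\operatorname{span}(u_1,\dots,u_i),$$
form an $i$-dimensional subspace of the range of $H$. They have no component along $u_{i+1},\dots,u_{2r}$, and $\|z\|\ge\alpha_i^d\|y\|$. Their component along eigenvalues at most $(1-\xi)\alpha_i$ has norm at most $(1-\xi)^d\|G\|_{\rm op}\|z\|$, a negligible fraction of $\|z\|$. The Courant–Fischer theorem gives (10).

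We continue to omit negligible errors. Let $j$ count the indices $i\le r$ with $(1-\xi)\alpha_i<\bar\alpha$. Let $Z'$ consist of the top $r$ singular components of $PB$. Obtain $Z''$ by replacing the last $j$ of them with components $r+1,\dots,r+j$. By (10), both choices $Z\in\{Z',Z''\}$ satisfy
$$\|Z-B\|^2\le\|B\|^2-\sum_{i\le r}\alpha_i+3\xi j\bar\alpha .$$
Also $\|Z'-Z''\|^2\ge2j(1-\xi)\bar\alpha\ge j\bar\alpha$, so one of the two has $\|Z-X_t\|^2\ge j\bar\alpha/4$. Since $3\xi=\zeta/8$, that choice satisfies
$$\|Z-B\|^2-\frac\zeta2\|Z-X_t\|^2\le\|B\|^2-\sum_{i\le r}\alpha_i=\min_{\operatorname{Rank}(U)\le r}\|U-B\|^2 .$$

The server minimizes the left side over all $Z=PZ$ of rank at most $r$. The minimizer is the rank-$r$ truncated SVD of $P(B-\frac\zeta2X_t)/(1-\frac\zeta2)$, and it satisfies (4) because $F_t\le f$. All rounds succeed with probability at least $2/3$. The protocol stops if it ever exceeds its bit budget.

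**Part (b).** Clients $2,\dots,K$ upload their rounded weighted gradients, and the server forwards the sum to client 1. That client minimizes the resulting $F_t$ over rank at most $r$ and returns the factors. Since $F_t\le f$, (4) holds. Each round costs $O(Kn^2\Lambda)$ bits.

**Part (c).** A best rank-$r$ matrix has norm at most $2\sqrt r$. On matrices of rank at most $r$ in this ball, $f$ is $4\kappa\sqrt r$-Lipschitz. The unit-norm matrices of rank at most $r$ have an $x$-net of size $(9/x)^{(2n+1)r}$ [19, Lemma 3.1]. Hence our set has an $\epsilon\sqrt r/(8\kappa)$-net of size $(2\kappa/\epsilon)^{O(rn)}$. Each client uploads its loss at every net point to within $\epsilon r/4$, and the server outputs the best point. ∎

### C. Proof of Theorem 3

We begin with three tools that are also used in Appendix D.

**Hard losses.** For a compact convex set $\mathcal K\ni0$, let
$$g_{\mathcal K}(W)=\frac12\|W\|^2+\frac{\kappa-1}2\operatorname{dist}(W,\mathcal K)^2 .$$
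This function satisfies Assumption 1, and both it and its gradient vanish at $0$.

**Testing the output.** The server's messages and its output $W$ are determined by the uploads and the public randomness. Players who see all uploads can therefore simulate the server.

Let $u\le0$ and $0<\Delta\le1$. With $O(K\log(Kn/\Delta))$ more bits, the players can distinguish $f(W)\le u-\Delta$ from $f(W)\ge u$. Indeed, $f^k\ge-n/2$, so it suffices that each player announce $\min\{p_kf^k(W),n\}$ to within $\Delta/(3K)$.

**Lemma 1.** *If $0<\rho<1$ and $n\ge3r/\rho$, there are $N\ge e^{\rho rn/8}$ orthogonal projections $P_1,\dots,P_N$ of rank $r$ with $\langle P_i,P_j\rangle\le\rho r$ for $i\ne j$.*

*Proof:* Let $G$ be an $n\times r$ standard Gaussian matrix, and let $P$ project onto its range. Rotational invariance gives $\mathbb E[GG^T\mid P]=nP$. For a fixed rank-$r$ projection $P'$, the variable $\langle GG^T,P'\rangle$ is chi-squared with $r^2$ degrees of freedom. Jensen's inequality gives $\mathbb Ee^{n\langle P,P'\rangle/4}\le2^{r^2/2}$. Hence
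$$\Pr(\langle P,P'\rangle>\rho r)\le2^{r^2/2}e^{-\rho rn/4}\le e^{-\rho rn/8}.$$
Any family with fewer than $e^{\rho rn/8}$ members can thus be extended. ∎

**The reduction.** In promise set disjointness, $K$ players hold sets $I_k\subseteq[N]$. The sets are either pairwise disjoint, or share one element and are otherwise disjoint. Deciding which, with error at most $1/3$, requires $\Omega(N/K)$ bits even when all players see all messages [20], [21].

Take the projections of Lemma 1, and give client $k$ the loss
$$f^k(W)=g_{\mathcal K_k}(W)-\operatorname{tr}W,\qquad\mathcal K_k=\operatorname{conv}\big(\{0\}\cup\{P_j:j\in I_k\}\big).$$
Both assumptions hold. If $j$ is common to all sets, then $f(P_j)=-r/2$. A successful output therefore has
$$f(W)\le-\frac r2\Big(\gamma-\frac\delta8\Big). \tag{11}$$

**Disjoint sets.** Now let the sets be pairwise disjoint, let $\operatorname{Rank}(W)\le s$, and put $\lambda=\omega(\kappa-1)$. Write the point of $\mathcal K_k$ nearest to $W$ as $C_k=\sum_{j\in I_k}y_jP_j$, where $y_j\ge0$ and $\sum_{j\in I_k}y_j\le1$.

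Put $x_j=p_k(\kappa-1)y_j$ for $j\in I_k$, and $x_j=0$ for unused indices. Let $C=\sum_jx_jP_j$. Then $\sum_jx_j\le\kappa$ and
$$f(W)=\frac\kappa2\|W\|^2-\langle I+C,W\rangle+\frac{\kappa-1}2\sum_kp_k\|C_k\|^2 .$$
Since $\langle P_i,P_j\rangle\ge0$ and $p_k\le\omega$, the last term is at least $\frac r{2\lambda}\sum_jx_j^2$. The Eckart–Young theorem gives
$$-2f(W)\le\frac1\kappa\sum_{i\le s}(1+\sigma_i(C))^2-\frac r\lambda\sum_jx_j^2. \tag{12}$$

Write $P_j=U_jU_j^T$ with $U_j^TU_j=I_r$. The nonzero eigenvalues of $C$ are those of the Gram matrix with blocks $\sqrt{x_ix_j}\,U_i^TU_j$. Its diagonal blocks are $x_jI_r$, and its off-diagonal part has squared norm
$$\sum_{i\ne j}x_ix_j\langle P_i,P_j\rangle\le\kappa^2\rho r .$$
By the Hoffman–Wielandt inequality, the sorted eigenvalues of $C$ are within Euclidean distance $\kappa\sqrt{\rho r}$ of the sorted list in which each $x_j$ appears $r$ times. Both lists are padded with zeros.

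Relabel so that $x_1\ge x_2\ge\cdots$. Put $\phi_1=\dots=\phi_J=1$ and $\phi_{J+1}=\phi$. Let $\nu=\delta(1-\omega)/2$ and $\kappa'=(1-\nu)\kappa$. Applying $(y+z)^2\le y^2/(1-\nu)+z^2/\nu$ in (12) gives
$$-\frac{2f(W)}r\le\sum_{j\le J+1}\Big[\frac{\phi_j(1+x_j)^2}{\kappa'}-\frac{x_j^2}\lambda\Big]+\frac{\kappa\rho}\nu .$$
Because $\kappa-\lambda\phi_j\ge(1-\omega)\kappa$, we have
$$\kappa'-\lambda\phi_j\ge(1-\delta/2)(\kappa-\lambda\phi_j)>0.$$
The $j$-th bracket is thus a concave quadratic in $x_j$, with maximum $\phi_j/(\kappa'-\lambda\phi_j)$. Hence
$$-\frac{2f(W)}r\le\frac{\Gamma_\omega}{1-\delta/2}+\frac\delta4\le\gamma-\frac\delta4 .$$
This is separated from (11) by at least $\delta/16$. Testing the output therefore decides disjointness, which proves the theorem. ∎

### D. Proof of Theorem 4

We hide one useful block of $r$ rows among $M$ blocks of the global gradient. Each block is a difference of two private inputs, so neither side can recognize it alone.

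**A detection problem.** Let $\mathbb G$ be a finite abelian group, $\mathbb S$ a subset of it, and $\mathcal B$ a multiset of elements of $\mathbb S$. Suppose that, for every character of $\mathbb G$, its averages over $\mathbb S$ and over $\mathcal B$ differ by at most $\beta\in(0,1)$.

Alice holds $X=(X_1,\dots,X_M)$ and Bob holds $Y=(Y_1,\dots,Y_M)$. Under $\mathbb P_0$, the pairs $(X_i,Y_i)$ are independent, $X_i$ is uniform on $\mathbb G$, and $Y_i-X_i$ is independently uniform on $\mathbb S$. The law $\mathbb P_i$ is the same, except that $Y_i-X_i$ is uniform on $\mathcal B$.

**Lemma 2.** *Let $\Pi$ be the transcript of a deterministic protocol with at most $\ell$ bits, and let $\theta=\frac12\ln(1/\beta)$. Then*
$$\frac1M\sum_{i=1}^Md_{\rm TV}(\mathbb P_0^\Pi,\mathbb P_i^\Pi)\le\frac{\ell/M+1}\theta+\sqrt\beta .$$

The proof uses the conditioning of [22]. It also uses a variant of the link between discrepancy and information in [23], with information measured only under $\mathbb P_0$.

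*Proof:* Fix $i$, and let $\mathcal T=(X_{<i},Y_{>i},\Pi)$. Given $X_{<i}$ and $Y_{>i}$, the variables $X_{>i}$ and $Y_{<i}$ are independent. Each transcript corresponds to a rectangle of inputs. Hence, under both $\mathbb P_0$ and $\mathbb P_i$,
$$\Pr(\mathcal T=\tau\mid X_i=x,Y_i=y)=u_\tau(x)v_\tau(y)$$
for the same nonnegative functions $u_\tau,v_\tau$.

Let $\bar u_\tau(x)=\mathbb P_0(\tau\mid X_i=x)$ and $\bar v_\tau(y)=\mathbb P_0(\tau\mid Y_i=y)$. Where both are positive, define
$$L_\tau(x,y)=\ln\frac{u_\tau(x)v_\tau(y)}{\sqrt{\bar u_\tau(x)\bar v_\tau(y)}},\qquad G_\tau=\sqrt{\bar u_\tau\bar v_\tau}\;e^{\theta-|L_\tau-\theta|}.$$
Set $G_\tau=0$ elsewhere. Then $0\le G_\tau\le u_\tau v_\tau$, with $G_\tau=u_\tau v_\tau$ where $L_\tau\le\theta$.

The function $e^{-|z|}$ is the characteristic function of the Cauchy distribution, and $L_\tau$ is a function of $x$ plus a function of $y$. So $e^{-\theta}G_\tau$ is an average of products $a(x)b(y)$ of complex functions with $|a|^2=\bar u_\tau$ and $|b|^2=\bar v_\tau$. Expanding in characters and applying Cauchy–Schwarz and Parseval,
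$$\big|\mathbb E_i[a(X_i)b(Y_i)]-\mathbb E_0[a(X_i)b(Y_i)]\big|\le\beta\sqrt{\mathbb E|a|^2\,\mathbb E|b|^2}=\beta\,\mathbb P_0(\tau).$$
With $L=L_{\mathcal T}(X_i,Y_i)$, it follows that
$$\mathbb P_i(\tau)\ge\mathbb E_iG_\tau\ge\mathbb P_0(\mathcal T=\tau,\ L\le\theta)-\sqrt\beta\,\mathbb P_0(\tau).$$
Summing over $\tau$ gives
$$d_{\rm TV}(\mathbb P_0^\Pi,\mathbb P_i^\Pi)\le\mathbb P_0(L>\theta)+\sqrt\beta .$$

By Cauchy–Schwarz, $\mathbb E_0e^{-L}\le\sum_\tau\mathbb P_0(\tau)=1$. The negative part of $L$ thus has mean at most $1$, and Markov's inequality gives $\mathbb P_0(L>\theta)\le(\mathbb E_0L+1)/\theta$. Finally, by independence of the pairs under $\mathbb P_0$,
$$2\,\mathbb E_0L=I(\mathcal T;X_i\mid Y_i)+I(\mathcal T;Y_i\mid X_i)\le I(\Pi;X_i\mid X_{<i},Y)+I(\Pi;Y_i\mid Y_{>i},X).$$
By the chain rule, the right side sums over $i$ to at most $2\ell$. ∎

**Parameters.** We take $n$ large in terms of $\delta$ and $\omega$, as the condition $r\le cn$ allows. Set
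$$\rho=\delta/6,\qquad q=\lceil8/\rho^2\rceil,\qquad N=\lceil e^{\rho^2rn/64}\rceil,\qquad\beta=N^{-1/3}.$$
Let $\mathbb G=\mathbb Z_{2q}^{r\times n}$ and $\mathbb S=\{\pm1\}^{r\times n}$. Draw $N$ independent elements of $\mathbb S$. By Hoeffding's inequality, the character condition fails with probability at most $4(2q)^{rn}e^{-N^{1/3}/4}<1$. Fix a multiset $\mathcal B$ for which it holds.

We use the following consequence of [24, Theorem 5.39 and Remark 5.40]. There is $c_0=c_0(\rho)\in(0,\rho^2/256]$ with this property. If $m\le c_0n$ and an $m\times n$ matrix $U$ has i.i.d. centered entries in $[-1,1]$ of variance $v$, then
$$\|U\|_{\rm op}^2\le(v+\rho^2/8)\,n\quad\text{with probability at least }1-2e^{-c_0n}. \tag{13}$$

We will show that $\mathsf C=\Omega_\delta(mn)$ whenever $m=Mr$, with $M\ge1$, satisfies
$$m\le c_0n,\qquad\min\{s,m\}\le(\gamma-\delta)\kappa r. \tag{14}$$

**The losses.** For $x\in\mathbb Z_{2q}$, let $\psi(x)$ be its cyclic distance from $0$, minus $q/2$. Then $|\psi(x\pm1)-\psi(x)|=1$ and $\psi(x+q)=-\psi(x)$. We apply $\psi$ entrywise, stack the $M$ blocks, and pad with zero rows to size $n\times n$. Let
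$$A=\frac{\psi(Y)-\psi(X)}{\sqrt n}.$$
Let $E_i(x,y)$ be the matrix with $i$-th block $(\psi(y)-\psi(x))/\sqrt n$ and zeros elsewhere. Define
$$\mathcal K_X=\operatorname{conv}\{0,\ E_i(X_i,X_i+z):i\le M,\ z\in\mathcal B\},$$
$$\mathcal K_Y=\operatorname{conv}\{0,\ E_i(Y_i-z,Y_i):i\le M,\ z\in\mathcal B\}.$$
Each nonzero generator has rank at most $r$ and squared norm $r$. Alice plays client 1 and Bob plays all other clients, with
$$f^1(W)=g_{\mathcal K_X}(W)+\frac{\langle\psi(X),W\rangle}{\omega\sqrt n},\qquad f^k(W)=g_{\mathcal K_Y}(W)-\frac{\langle\psi(Y),W\rangle}{(1-\omega)\sqrt n}\quad(k\ge2).$$
Thus $f=\omega g_{\mathcal K_X}+(1-\omega)g_{\mathcal K_Y}-\langle A,\cdot\rangle$.

Under every one of our laws, $X$ and $Y$ are each uniform. By (13), $\psi(X)$ and $\psi(Y)$ have operator norm at most $q\sqrt n$ with probability $1-o(1)$. A player whose input violates this bound drops the linear term.

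Let $H=q/\min\{\omega,1-\omega\}$. The rescaled losses $H^{-2}f^k(HW)$ then always satisfy both assumptions. For $\epsilon\le\delta/(16H^2)$, a protocol run on them solves (1) for the unscaled losses with additive error at most $\delta r/16$.

**Under $\mathbb P_i$, $i\ge1$.** The matrix $E_i(X_i,Y_i)$ lies in both polytopes and has loss $-r/2$. So the output satisfies (11) with probability at least $2/3-o(1)$.

**Under $\mathbb P_0$.** We claim that, with probability $1-o(1)$,
$$\|A\|_{\rm op}^2\le1+\rho,\qquad\|AC^T\|_*\le\rho r\quad\text{for all }C\in\mathcal K_X\cup\mathcal K_Y. \tag{15}$$
In proving (15) we discard zero rows. The entries of $\sqrt nA$ are independent uniform signs, so the first bound follows from (13).

For the second bound, let $A_0=\mathbb E[A\mid X]$. An entry of $\sqrt nA_0$ is $+1$ where $X$ has entry $0$, is $-1$ where $X$ has entry $q$, and is zero otherwise. Its variance is $1/q$, so (13) gives $\|A_0\|_{\rm op}\le\rho/2$. Hence $\|A_0C^T\|_*\le\rho r/2$ for each generator $C\in\mathbb R^{r\times n}$ of $\mathcal K_X$.

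Now condition on $X$. The operator-norm unit ball of $\mathbb R^{m\times r}$ has a $\frac12$-net $\mathcal N$ of size at most $5^{mr}$, and
$$\|(A-A_0)C^T\|_*\le2\max_{O\in\mathcal N}\langle A-A_0,OC\rangle .$$
The entries of $A-A_0$ are independent, centered and bounded by $n^{-1/2}$. Also $\|OC\|^2\le r$. By Hoeffding's inequality, each inner product exceeds $\rho r/4$ with probability at most $e^{-\rho^2rn/32}$. A union bound over the generators and the net gives
$$MN5^{mr}e^{-\rho^2rn/32}=o(1).$$
Convexity extends the bound to all of $\mathcal K_X$. Conditioning on $Y$ instead treats $\mathcal K_Y$, which proves (15).

Assume (15), and let $\operatorname{Rank}(W)\le s$. Let $P$ project onto the column space of $W$. For $C$ in either polytope, put $D=W-(1-1/\kappa)C$. Completing the square and using $\langle A,W\rangle=\langle PA,W\rangle$,
$$\begin{aligned}\frac12\|W\|^2+\frac{\kappa-1}2\|W-C\|^2-\langle A,W\rangle&\ge\frac\kappa2\|D\|^2-\langle PA,D\rangle-\|AC^T\|_*\\&\ge-\frac{\|PA\|^2}{2\kappa}-\rho r .\end{aligned}$$
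Here $\|PA\|^2\le(1+\rho)\min\{s,m\}$. The value $f(W)$ is a convex combination of two expressions of this form. By (14),
$$f(W)\ge-\frac r2(\gamma-\delta+3\rho)=-\frac r2\Big(\gamma-\frac\delta2\Big).$$

**Conclusion.** By testing the output, Alice and Bob distinguish $\mathbb P_0$ from $\frac1M\sum_i\mathbb P_i$ with advantage at least $1/2$. They use $\ell=\mathsf C+O(\log n)$ bits. Fix the randomness so that this advantage is retained. Lemma 2 gives $\ell\ge M\theta/4$, where $\theta\ge\rho^2rn/384$. Thus $\mathsf C=\Omega_\delta(mn)$ under (14).

For part (a), take $M=\lfloor c_0n/r\rfloor$. For part (b) with $\delta\kappa\ge1$, take $M=\lfloor\min\{\delta\kappa,c_0n/r\}\rfloor$.

For part (b) with $\delta\kappa<1$, it suffices to prove $\mathsf C=\Omega_\delta(rn)$. Apply Lemma 1 with overlap parameter $\delta/2$. Give every client the loss $\frac12\|W\|^2-\langle P_j,W\rangle$, for a uniformly random $j$. When $\epsilon\le\delta/2$, success requires $\langle P_j,W/\|W\|\rangle\ge\sqrt{\delta r}$. If one matrix $W$ succeeds for $l$ indices, summing over them gives
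$$l^2\delta r\le\Big\|\sum_jP_j\Big\|^2\le lr+l^2\delta r/2,$$
so $l\le2/\delta$. With its randomness fixed, a protocol has at most $2^{\mathsf C}$ outputs. Hence $2^{\mathsf C}\ge(\delta/3)\,e^{\delta rn/16}$. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] Z. Qiao, X. Yu, J. Zhang, and K. B. Letaief, "Communication-efficient federated learning with dual-side low-rank compression," arXiv:2104.12416, 2021.

[3] T. Vogels, S. P. Karimireddy, and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," in *NeurIPS*, 2019.

[4] J. Liu, "FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection," arXiv:2610.01620, 2026.

[5] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *NeurIPS*, 2014.

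[6] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," arXiv:2204.08274, 2022.

[7] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[11] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[12] C. Boutsidis, D. P. Woodruff, and P. Zhong, "Optimal principal component analysis in distributed and streaming models," in *STOC*, 2016.

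[13] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls," in *NeurIPS*, 2017.

[14] W. Zheng, A. Bellet, and P. Gallinari, "A distributed Frank–Wolfe framework for learning low-rank matrices with the trace norm," *Machine Learning*, 2018.

[15] A. M. McDonald, M. Pontil, and D. Stamos, "Spectral $k$-support norm regularization," in *NeurIPS*, 2014.

[16] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

[17] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[18] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, 2006.

[19] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, 2011.

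[20] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," in *STACS*, 2009.

[21] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *APPROX-RANDOM*, 2009.

[22] B. Barak, M. Braverman, X. Chen, and A. Rao, "How to compress interactive communication," in *STOC*, 2010.

[23] M. Braverman and O. Weinstein, "A discrepancy lower bound for information complexity," in *APPROX-RANDOM*, 2012.

[24] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.
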